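\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\FF}{\mathcal F}
\newcommand{\HH}{\mathcal H}
\newcommand{\ES}{\mathcal S}
\newcommand{\NN}{\mathcal N}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\xn}{x^{(n)}}
\newcommand{\qn}{q^{(n)}}
\newcommand{\xx}{\mathbf x}
\newcommand{\step}[1]{\par\medskip\noindent\underline{#1}\par\nopagebreak\smallskip\noindent}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Div}{div}

\title{Necessary and Sufficient Conditions for the Equality\\ of the ELBO to a Sum of Entropies}
\author{Claude}
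\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The evidence lower bound (ELBO) of many generative models equals a sum of entropies at stationary points. The most general result so far, due to L\"ucke and Warnken, is a sufficient condition for models with two exponential family layers. Here we give a condition that is both necessary and sufficient. It applies to smooth models of any depth, with shared parameters and without an exponential family assumption. On the dense open set of regular parameters, the equality holds for all data sets and variational distributions if and only if the model is locally closed under raising its conditional densities to a common power. For continuous data on a connected domain, an infinitesimal form of this condition is exact at every parameter. We also treat a single prescribed variational family with $d$ trainable parameters in total. Under an analyticity assumption, for almost every data set of size at least $2d+1$, one data-independent criterion decides the equality at all non-degenerate stationary points. The number $2d+1$ is sharp. As an application, we find all priors for which the likelihood of undercomplete linear sparse coding is an entropy sum at its stationary points.
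\end{abstract}

\section{Introduction}

Generative models are commonly trained by maximizing the ELBO, and training typically ends near a stationary point. For many models, the value of the ELBO at such a point is a sum of entropies. We ask exactly which models have this property.

The answer can be described at the outset. Let $x$ be observed and $z$ latent. Arrange the variables $y=(x,z)$ into blocks $y_1,\dots,y_K$ that are generated one after another:
\begin{equation}\label{eq:model}
p_\Theta(y)=\prod_{k=1}^K p_{k,\Theta}(y_k\mid y_{<k}).
\end{equation}
For data points $x^{(1)},\dots,x^{(N)}$ and variational distributions $\qn(z)$, we abbreviate $\langle u\rangle=\frac1N\sum_n\E_{\qn}\{u(\xn,z)\}$. With $\HH$ denoting entropy, the ELBO and the \emph{entropy sum} are
\begin{align}
\FF&=\frac1N\sum_n\HH[\qn]+\langle\log p_\Theta\rangle,\\
\ES&=\frac1N\sum_n\HH[\qn]-\sum_{k=1}^K\big\langle\HH[p_{k,\Theta}(\cdot\mid y_{<k})]\big\rangle .
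\end{align}
For $y_1=z$ and $y_2=x$, the quantity $\ES$ is the sum of three entropies studied by L\"ucke and Warnken~\cite{LW}. Up to regularity conditions, our main result is the following. The equality $\FF=\ES$ holds at all stationary points, whatever the data and the $\qn$, \emph{if and only if} a change of $\Theta$ can reproduce the tempering
\begin{equation}\label{eq:temper}
p_{k,\Theta}(y_k\mid y_{<k})\ \longmapsto\ \frac{p_{k,\Theta}(y_k\mid y_{<k})^t}{Z_k(t;y_{<k})},\qquad k=1,\dots,K,
\end{equation}
for $t$ close to $1$. Here the $Z_k$ are normalizing constants.

\medskip\noindent\textbf{Own contributions.}
The theorems of \cite{LW} assume two layers, exponential families, separate parameters for the layers, and a parameterization criterion. They give sufficiency only. Theorem~\ref{th:main} removes the first three assumptions and replaces the fourth by an exact criterion. It covers deep belief networks, Boltzmann machines and diffusion models with a learnable noise scale, model classes that \cite{LW} leaves for future work. It also shows that the criterion of \cite{LW} is necessary in its own setting, and it decides the two priors named there as exceptions, Student-t distributions and Gaussian mixtures.

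A particular variational family can satisfy the equality even when others do not. Theorem~\ref{th:generic} therefore gives a second characterization, for one prescribed family. Its converse part holds for almost every data set, with a sharp bound on the sample size. In both theorems sufficiency is short, and the converses are the substance of this work.

\medskip\noindent\textbf{Relation to other contributions.}
For exponential families, the link between maximal likelihood and entropy is classical (e.g.\ \cite{WJ}). Entropy limits of the ELBO were obtained in \cite{LH}, mainly for infinite data from a well-specified model. Equality at arbitrary stationary points was proved for Gaussian variational autoencoders (VAEs) in \cite{Damm}, for exponential family models in \cite{LW}, and for sparse coding with a Laplace prior in \cite{Vel}. Warnken et al.\ \cite{War} verify the criterion of \cite{LW} for many models and state, without an explicit proof, the formula for a three-layer belief network. On the negative side, \cite{LW} exhibits models that violate its criterion, and \cite{Damm} remarks that a fixed decoder variance destroys the equality. We know of no earlier general converse.

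That an optimal temperature matches log-loss to entropy is known from work on calibration \cite{Guo,Bra}. Our sufficiency argument combines this observation with the mechanism of \cite{LW}. The converses adapt two ideas from other fields: the averaging sets of Seymour and Zaslavsky \cite{SZ}, and Sontag's dimension count for generic experiments \cite{Son}. We prove the versions that we need.

Sec.~\ref{sec:models} defines the models and the criterion. Sec.~\ref{sec:main} treats arbitrary variational distributions, and Sec.~\ref{sec:family} treats a prescribed family.

\section{The Considered Generative Models}\label{sec:models}

We start with the model class and the criterion, and then turn to examples and counter-examples.

\begin{definition}[Generative Model]\label{def:model}
A model has finitely many variables. Each takes values in a countable discrete set or in an open subset of a Euclidean space. Each carries a reference measure with a positive continuous density w.r.t.\ counting or Lebesgue measure. All densities, integrals and entropies refer to products of these reference measures. The state $y=(x,z)\in Y=X\times Z$ has a density of the form (\ref{eq:model}), with $\Theta$ in an open subset of $\R^M$. A block may contain both observed and latent variables. The factors are positive, differentiable in $\Theta$, and have finite entropy. We define the \emph{scores} and the \emph{centered log-densities} by
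\[
s_k=\nabla_\Theta\log p_{k,\Theta}(y_k\mid y_{<k}),\qquad
g_k=\log p_{k,\Theta}(y_k\mid y_{<k})+\HH[p_{k,\Theta}(\cdot\mid y_{<k})],
\]
and we put $s=\sum_ks_k$ and $g=\sum_kg_k$. We require the usual identity $\int p_{k,\Theta}\,s_k\dd y_k=0$ for all $y_{<k}$. The same identity for $g_k$ holds by construction.
\end{definition}

\noindent Counting and Lebesgue measure give the conventional entropies. The base measures of exponential families give the pseudo entropies of \cite{LW}. Both are thus treated at once. For the converse statements we add standard regularity conditions.

\begin{definition}[Smooth Models and Regular Parameters]\label{def:smooth}
A model is \emph{smooth} if:
\begin{itemize}
\item[(A)] each $\log p_{k,\Theta}$, its first two $\Theta$-derivatives, and each $g_k$ are continuous in $(y,\Theta)$;
\item[(B)] the functions $g_k$, $\|s\|^2$ and $\nabla_\Theta s$ are integrable under $p_\Theta$, with $\E_{p_\Theta}\{s\}=0$ and $\E_{p_\Theta}\{\nabla_\Theta s\}=-\E_{p_\Theta}\{ss\T\}$.
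\end{itemize}
Let $r(\Theta)$ be the dimension of the span of $\{s(y;\Theta):y\in Y\}$, which is the rank of the Fisher information. A parameter is \emph{regular} if $r$ is constant in a neighborhood of it.
\end{definition}

\noindent The rank is lower semicontinuous, so the points of largest rank in any open set are regular. Regular parameters therefore form a dense open set. Identifiability is not required.

\begin{definition}[Tempering Criterion]\label{def:crit}
A model fulfills the \emph{tempering criterion} at $\Theta$ if there is a vector $\beta\in\R^M$ such that
\begin{equation}\label{eq:crit}
g(y;\Theta)=\beta\T s(y;\Theta)\qquad\text{for all }y\in Y.
\end{equation}
It is \emph{closed under tempering} at $\Theta$ if there is a $C^1$ curve $\Theta(t)$, defined near $t=1$ and with $\Theta(1)=\Theta$, such that $p_{k,\Theta(t)}$ equals the right-hand side of (\ref{eq:temper}) for every $k$.
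\end{definition}

\noindent For comparison, the models of \cite{LW} have $y_1=z$, $y_2=x$ and $\Theta=(\Psi,\theta)$. Relative to their base measures, the factors are
\begin{equation}\label{eq:EF}
p_1=\exp\big(\zeta\T T_1(z)-A_1(\zeta)\big),\qquad p_2=\exp\big(\eta\T T_2(x)-A_2(\eta)\big),
\end{equation}
with $\zeta=\zeta(\Psi)$ and $\eta=\eta(z;\theta)$ in the interiors of the natural parameter spaces. The parameterization criterion of \cite{LW} asks for vectors $\beta_1,\beta_2$, independent of $z$, with
\begin{equation}\label{eq:LW}
\zeta=\frac{\partial\zeta}{\partial\Psi\T}\,\beta_1,\qquad \eta=\frac{\partial\eta}{\partial\theta\T}\,\beta_2\quad\text{for all }z.
\end{equation}
Using only a subset of $\theta$, as \cite{LW} allows, amounts to zero entries in $\beta_2$.

\begin{lemma}\label{lem:basic}
The following statements hold at every $\Theta$.
\begin{itemize}
\item[(A)] Closure under tempering implies (\ref{eq:crit}) with $\beta=\Theta'(1)$.
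\item[(B)] Eqn.~\ref{eq:crit} holds if and only if $g_k=\beta\T s_k$ for every $k$.
\item[(C)] For the models (\ref{eq:EF}), condition (\ref{eq:LW}) implies (\ref{eq:crit}). The two are equivalent if both families are minimal, i.e., if no nontrivial linear combination of the entries of $T_1$, or of $T_2$, is constant.
\end{itemize}
\end{lemma}

\begin{proof}
(A) The function $Z_k(t)=\int p_{k,\Theta}^t\dd y_k$ is a Laplace transform that is finite near $t=1$. It can therefore be differentiated under the integral, which gives $(\log Z_k)'(1)=-\HH[p_{k,\Theta}(\cdot\mid y_{<k})]$. Differentiating $\log p_{k,\Theta(t)}=t\log p_{k,\Theta}-\log Z_k(t)$ at $t=1$ now yields $\beta\T s_k=g_k$.

(B) The function $d_k=g_k-\beta\T s_k$ depends only on $y_1,\dots,y_k$ and has mean zero under $p_{k,\Theta}(\cdot\mid y_{<k})$. If $\sum_kd_k=0$, then $d_K$ does not depend on $y_K$, so it equals its mean and vanishes. Downward induction gives $d_k=0$ for all $k$. The other direction follows by summation.

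(C) We have $g_1=\zeta\T(T_1-\nabla A_1)$ and $\beta\T s_1=(\frac{\partial\zeta}{\partial\Psi\T}\beta_1)\T(T_1-\nabla A_1)$ for $\beta=(\beta_1,\beta_2)$. The analogous formulas hold for $g_2$ and $s_2$ at each $z$. Both claims follow from (B).
\end{proof}

\begin{example}[Belief Networks and Boltzmann Machines]\label{ex:linear}
Let $\Theta=(W,V)$ and $p_{k,\Theta}\propto\exp(W\T\phi_k(y_1,\dots,y_k;V))$, with arbitrary feature maps $\phi_k$. The curve $(tW,V)$ shows closure under tempering. This includes sigmoid belief networks of any depth, hidden Markov models with learnable logits, and deep Boltzmann machines (for which $K=1$).
\end{example}

\begin{example}[Stacked VAEs and Diffusion Models]
Let every factor, including the first, be a Gaussian $\NN(m_k(y_{<k};V),\tau\Sigma_k(y_{<k};V))$, where $\tau>0$ is learnable. All layers may share the weights $V$. The curve $(V,\tau/t)$ shows closure under tempering.
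\end{example}

\begin{example}[Student-t Prior]\label{ex:t}
Let $p_1(z)\propto\prod_h(1+z_h^2/c^2)^{-\gamma}$ with learnable $c>0$ and $\gamma>\frac12$. This is the Student-t prior with learnable scale and degrees of freedom. Let $p_2=\NN(m(z;V),\tau I)$. The curve $(c,t\gamma,V,\tau/t)$ shows closure under tempering.
\end{example}

\begin{example}[Counter-Examples]\label{ex:counter}
The rigid belief network of \cite{LW} has a Bernoulli latent $z$ with learnable mean, and two Bernoulli observables with logits $\theta z$ and $(\theta+1)z$. Condition (\ref{eq:LW}) would require $\theta=\beta_2=\theta+1$. By Lemma~\ref{lem:basic}(C), the tempering criterion fails everywhere.

Next let $p_1(z)=\prod_h\rho_\Theta(z_h)$, where $\rho=\rho_\Theta$ is a finite Gaussian mixture with learnable weights, means and variances. Suppose the criterion holds at $\Theta$. By Lemma~\ref{lem:basic}(B), $\log\rho-R/\rho$ is constant on $\R$, where $R=\beta\T\nabla_\Theta\rho$. Both $R$ and $\rho$ extend to entire functions, so $\rho'/\rho=(R/\rho)'$ as meromorphic functions. A derivative has no nonzero residues, hence $\rho$ has no complex zeros. Since $\rho$ has order at most two, Hadamard's factorization theorem shows that $\log\rho$ is quadratic. The criterion thus fails wherever the mixture is not a single Gaussian.
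\end{example}

\section{Characterization of Equality at Stationary Points}\label{sec:main}

In this section, variational distributions are required only to make all terms of $\FF$ and $\ES$ finite and to permit differentiation of $\FF$ under the integral. For smooth models, every bounded density with compact support qualifies. The definitions give
\begin{equation}\label{eq:two}
\FF-\ES=\langle g\rangle,\qquad\nabla_\Theta\FF=\langle s\rangle .
\end{equation}
Stationary points and local maxima refer to $\Theta$, with the $\qn$ held fixed. Any stationary point $(\Phi,\Theta)$ for a family $\qn_\Phi$ is stationary in this sense. Conversely, fixed distributions form a variational family. A statement about stationary points for all $\qn$ is therefore the same as one for all variational families, which is the form used in \cite{LW}.

We need two lemmas. The first describes what a failure of the criterion means geometrically.

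\begin{lemma}\label{lem:convex}
Let a smooth model violate the tempering criterion at $\Theta$. Put $\xi(y)=(s(y),g(y))\in\R^{M+1}$, and let $\mathcal V$ be the span of $\xi(Y)$. For all small $\varepsilon>0$, the point $(0,\varepsilon)$ lies in the interior of $\conv\xi(Y)$ relative to $\mathcal V$.
\end{lemma}

\begin{proof}
If $(0,1)\notin\mathcal V$, some linear functional vanishes on $\mathcal V$ and equals one at $(0,1)$. It has the form $(s,g)\mapsto g-\beta\T s$, so the criterion would hold. Hence $(0,1)\in\mathcal V$, and it suffices to show that $0$ is an interior point.

If it is not, there is a nonzero linear functional $\lambda$ on $\mathcal V$ with $\lambda(\xi(y))\geq0$ for all $y$. This function of $y$ is continuous and has mean zero under $p_\Theta$, which has full support. It therefore vanishes identically. This is impossible because $\xi(Y)$ spans $\mathcal V$.
\end{proof}

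\noindent The second lemma removes redundant parameters.

\begin{lemma}\label{lem:coord}
Let $\Theta_0$ be a regular parameter of rank $r$ of a smooth model. There are states $y^1,\dots,y^r$ and $C^2$ coordinates $(a,b)\in\R^r\times\R^{M-r}$ near $\Theta_0$ such that $a_j=\log p_\Theta(y^j)$ and no factor $p_{k,\Theta}$ depends on $b$.
\end{lemma}

\begin{proof}
Choose the $y^j$ so that the vectors $s(y^j;\Theta_0)=\nabla_\Theta a_j$ are independent. Complete the $a_j$ to coordinates ranging over a box on which the rank equals $r$. On this box, every $s(y;\Theta)$ is a linear combination of the $\nabla_\Theta a_j$. Hence $\partial_b\log p_\Theta(y)=0$. The joint density determines its factors by marginalization and division, so they do not depend on $b$ either.
\end{proof}

\begin{theorem}[Characterization of Entropy Sums]\label{th:main}
Consider a generative model as in Definition~\ref{def:model}.
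\begin{itemize}
\item[(A)] If the tempering criterion holds at $\Theta$, then for all data and variational distributions
\begin{equation}\label{eq:gap}
\FF-\ES=\beta\T\nabla_\Theta\FF .
\end{equation}
In particular, $\FF=\ES$ whenever $\Theta$ is stationary.
\item[(B)] Let the model be smooth, and let $X$ be a connected open subset of $\R^D$. If the criterion fails at $\Theta$, then for every sufficiently large $N$ there are $N$ data points and variational distributions for which $\Theta$ is stationary and $\FF\neq\ES$.
\item[(C)] Let the model be smooth, with $X$ arbitrary, and let $U$ be an open set of regular parameters. The following are equivalent.
\begin{itemize}
\item[(i)] For all data sets and all variational distributions, $\FF=\ES$ at every stationary point in $U$.
\item[(ii)] For all data sets and all fully factorized variational distributions, $\FF=\ES$ at every local maximum in $U$.
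\item[(iii)] The tempering criterion holds at every point of $U$.
\item[(iv)] The model is closed under tempering at every point of $U$.
\end{itemize}
\end{itemize}
\end{theorem}

\begin{proof}
Part (A) follows by inserting (\ref{eq:crit}) into (\ref{eq:two}). We prove (B) in two steps and then the two nontrivial implications of (C).

\step{Part (B): weighted data}
Take $\xi$ and $\mathcal V$ from Lemma~\ref{lem:convex}. Let $\mathcal C\subset\mathcal V$ be the set of all vectors $\E_q\{\xi(x,z)\}$, where $x\in X$ and $q$ is a bounded density with compact support. By (\ref{eq:two}), we must write a point $(0,\varepsilon)$ with $\varepsilon>0$ as the unweighted mean of $N$ points of $\mathcal C$.

The set $\mathcal C$ is path-connected: first move $x$ along a path, then move $q$ along a line segment. Its closure contains $\xi(Y)$, because $q$ can concentrate near any $z$. A convex subset of $\mathcal V$ has the same interior as its closure. By Lemma~\ref{lem:convex}, some $c^*=(0,\varepsilon)$ with $\varepsilon>0$ is therefore interior to $\conv\mathcal C$.

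Choose a full-dimensional simplex in $\conv\mathcal C$ whose interior contains a closed ball $B\subset\mathcal V$ centered at $c^*$. Write each vertex as a convex combination, with positive coefficients, of points of $\mathcal C$. Barycentric coordinates then give points $c_0,\dots,c_J\in\mathcal C$ and continuous positive functions $w_j$ on $B$ with
\[
\sum_{j=0}^Jw_j(u)=1,\qquad\sum_{j=0}^Jw_j(u)\,c_j=u\qquad(u\in B).
\]

\step{Part (B): equal weights}
For $j\geq1$, choose a path $\gamma_j:[0,1]\to\mathcal C$ from $c_0$ to $c_j$. For $t\geq0$ and $u\in B$, define
\[
\Gamma_j(t)=\lfloor t\rfloor(c_j-c_0)+\gamma_j(t-\lfloor t\rfloor)-c_0,\qquad
A_N(u)=c_0+\frac1N\sum_{j=1}^J\Gamma_j\big(Nw_j(u)\big).
\]
Each $\Gamma_j$ is continuous, and $\Gamma_j(t)-t(c_j-c_0)$ is bounded. So $A_N$ is continuous and $A_N(u)\to u$ uniformly on $B$.

For large $N$, every $A_N(u)$ is a mean of $N$ points of $\mathcal C$. Indeed, for each $j\geq1$ it uses $\lfloor Nw_j\rfloor$ copies of $c_j$ and one point of $\gamma_j$. The remaining points are copies of $c_0$, and their number is at least $N\min_Bw_0-J\geq0$.

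Also for large $N$, the map $u\mapsto c^*+u-A_N(u)$ sends $B$ into itself. By Brouwer's theorem it has a fixed point. There $A_N(u)=c^*$, which proves (B).

\step{Part (C): (ii) implies (iii)}
Suppose the criterion fails at $\Theta_0\in U$. Use the coordinates of Lemma~\ref{lem:coord} inside $U$, and let $a_0$ correspond to $\Theta_0$. We write $\nu(\cdot)$ for the mean under a probability measure $\nu$ on $Y$.

The mean of an integrable function with values in a finite-dimensional space is a finite convex combination of its values \cite{Ric}. By Definition~\ref{def:smooth}, there is thus a finitely supported $\nu_0$ such that, at $\Theta_0$,
\[
\nu_0(s)=0,\qquad\nu_0(g)=0,\qquad\nu_0(\nabla_\Theta s)=-\E_{p_{\Theta_0}}\{ss\T\}.
\]
The function $a\mapsto\nu_0(\log p_a)$ has zero gradient at $a_0$. By the chain rule, its Hessian there is $-\E_{p_{\Theta_0}}\{\nabla_a\log p_a\,(\nabla_a\log p_a)\T\}$. This matrix is negative definite, since $\nabla_a\log p_a(y)$ is continuous in $y$ and equals the $j$-th unit vector at $y^j$.

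Lemma~\ref{lem:convex} gives a finitely supported $\nu_1$ with $\nu_1(s)=0$ and $\nu_1(g)>0$ at $\Theta_0$. Let $\nu=(1-\kappa)\nu_0+\kappa\nu_1$ with small $\kappa>0$. At $a_0$, the function $\nu(\log p_a)$ still has zero gradient and a negative definite Hessian, and now $\nu(g)>0$. Hence there is a closed ball $B$ around $a_0$ such that
\begin{equation}\label{eq:strict}
\nu(g(\cdot\,;a))>0\ \text{ for }a\in B,\qquad \nu(\log p_a)<\nu(\log p_{a_0})\ \text{ for }a\in\partial B.
\end{equation}
(If $r=0$, then $B$ is a point and $\partial B$ is empty.)

Let $(x_i,z_i)$ be the atoms of $\nu$. Approximate their weights by fractions $n_i/N$ that sum to one. Form a data set with $n_i$ copies of $x_i$. To these copies assign a bounded, fully factorized density supported in a small compact neighborhood of $z_i$. By joint continuity, $\langle g\rangle$ and $\langle\log p_a\rangle$ then approximate $\nu(g)$ and $\nu(\log p_a)$ uniformly on $B$. If the approximation is fine enough, (\ref{eq:strict}) holds with $\langle\cdot\rangle$ in place of $\nu$.

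The maximum of $\FF$ over $B$ is then attained in the interior of $B$. As $\FF$ does not depend on $b$, this gives a local maximum in $U$. At that point $\FF-\ES=\langle g\rangle>0$, contradicting (ii).

\step{Part (C): (iii) implies (iv)}
Use the same coordinates at any $\Theta_0\in U$. The criterion reads $g(y;a)=\beta(a)\T\nabla_a\log p_a(y)$. Evaluating it at $y^j$ gives $\beta_j(a)=g(y^j;a)$, so $\beta(a)$ is continuous. By Peano's theorem, the equation $t\,a'(t)=\beta(a(t))$ has a $C^1$ solution near $t=1$ with $a(1)=a_0$. Along this solution, Lemma~\ref{lem:basic}(B) yields
\[
t\,\frac{\mathrm d}{\mathrm dt}\log p_{k,a(t)}(y_k\mid y_{<k})=\log p_{k,a(t)}(y_k\mid y_{<k})+\HH[p_{k,a(t)}(\cdot\mid y_{<k})].
\]
Fix $y_{<k}$, and let $L(t)$ be the difference of $\log p_{k,a(t)}$ at two values of $y_k$. The entropies cancel, so $tL'=L$ and $L(t)=tL(1)$. This means $p_{k,a(t)}\propto p_{k,a_0}^t$, which is (iv).

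\step{Conclusion}
Statement (iv) implies (iii) by Lemma~\ref{lem:basic}(A), (iii) implies (i) by part (A), and (i) implies (ii) because local maxima are stationary. With the two implications above, this proves (C).
\end{proof}

\noindent Part (A) and Lemma~\ref{lem:basic} use no topology, so they hold for arbitrary $\sigma$-finite reference measures. They therefore contain Theorems~1 and~2 of \cite{LW}. For smooth models built from minimal exponential families, parts (B) and (C) show that (\ref{eq:LW}) is also necessary. This holds at all parameters if $X$ is a connected open set, and at all regular parameters in general. For instance, the rigid network of Example~\ref{ex:counter} has rank two everywhere. Every nonempty open set of its parameters thus contains, for suitable data and variational distributions, a local maximum with $\FF\neq\ES$.

Eqn.~\ref{eq:gap} also holds away from stationary points. This gives a statement about learning trajectories (for convergence rates of Gaussian VAEs see \cite{Sur}). It allows the parameters to diverge and does not presuppose that a stationary point exists.

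\begin{corollary}[Convergence During Learning]
Let the criterion hold everywhere with $\|\beta(\Theta)\|\leq C(1+\|\Theta\|)$, as it does in Examples~\ref{ex:linear} to~\ref{ex:t}. Consider iterates $\Theta_{i+1}=\Theta_i+\epsilon_iG_i$ with $\epsilon_i>0$, where $G_i=\nabla_\Theta\FF$ at step $i$. The variational distributions may change arbitrarily between steps. If $\sum_i\epsilon_i=\infty$ and $\sum_i\epsilon_i\|G_i\|^2<\infty$, then
\[
\frac{\sum_{i<n}\epsilon_i\,|\FF_i-\ES_i|}{\sum_{i<n}\epsilon_i}\longrightarrow0\qquad(n\to\infty).
\]
\end{corollary}

\begin{proof}
Put $T_n=\sum_{i<n}\epsilon_i$ and $L_n=\sum_{i<n}\epsilon_i\|G_i\|$. For $m\leq n$, the Cauchy--Schwarz inequality gives $L_n\leq L_m+(T_n\sum_{i\geq m}\epsilon_i\|G_i\|^2)^{1/2}$. Hence $L_n=o(\sqrt{T_n})$. We have $\|\Theta_i\|\leq\|\Theta_0\|+L_n$ for $i<n$. By (\ref{eq:gap}), the numerator is at most $C(1+\|\Theta_0\|+L_n)L_n=o(T_n)$.
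\end{proof}

\noindent The condition $\sum_i\epsilon_i\|G_i\|^2<\infty$ holds whenever $\FF$ is bounded above and each step increases it by at least a fixed positive multiple of $\epsilon_i\|G_i\|^2$.

\section{Equality for a Prescribed Variational Family}\label{sec:family}

The converses in Theorem~\ref{th:main} choose both the data and the variational distributions. In applications both are given, and this matters. A standard VAE has a fixed Gaussian prior, so it violates the tempering criterion by Lemma~\ref{lem:basic}(B). Its ELBO is nevertheless an entropy sum at stationary points, because the networks can absorb a rescaling of the latents \cite{Damm}. We now fix the variational family and consider typical data.

\begin{definition}[Analytic Variational Family]\label{def:family}
Let $\omega=(\Phi,\Theta)$ collect all trainable parameters, ranging over an open set $\Omega\subset\R^d$. Let $\qn=q_\omega(\cdot\mid\xn)$. Define the ELBO and the gap of a single data point by
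\[
f(x,\omega)=\HH[q_\omega(\cdot\mid x)]+\E_{q_\omega(\cdot\mid x)}\{\log p_\Theta(x,z)\},\qquad
\delta(x,\omega)=\E_{q_\omega(\cdot\mid x)}\{g(x,z;\Theta)\}.
\]
The family is \emph{analytic} if $X\subset\R^D$ is open and connected, $f$ and $\delta$ are $C^\infty$, and $\nabla_\omega f(\cdot,\omega)$ and $\delta(\cdot,\omega)$ are real analytic for each $\omega$.
\end{definition}

\noindent We have $\FF=\frac1N\sum_nf(\xn,\omega)$ and $\FF-\ES=\frac1N\sum_n\delta(\xn,\omega)$. Stationarity now means $\nabla_\omega\FF=0$. The distributions $q_\omega$ may depend on $\Theta$, so exact posteriors are allowed as well as amortized encoders. Definition~\ref{def:smooth} is not assumed in this section.

\begin{definition}[Averaged Criterion]\label{def:avg}
The \emph{averaged criterion} holds at $\omega$ if there is a vector $\beta\in\R^d$ such that
\begin{equation}\label{eq:avg}
\delta(x,\omega)=\beta\T\nabla_\omega f(x,\omega)\qquad\text{for all }x\in X.
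\end{equation}
We call $\omega$ \emph{proper} if every $v\in\R^d$ with $v\T\nabla_\omega f(\cdot,\omega)\equiv0$ also satisfies $v\T\nabla_\omega\delta(\cdot,\omega)\equiv0$.
\end{definition}

\noindent Neither notion involves the data set. Properness says that a direction which leaves the ELBO of every possible data point unchanged to first order does the same for the entropy sum. It lets us include singular Hessians caused by redundant parameters.

\begin{theorem}[Characterization for Almost Every Data Set]\label{th:generic}
Consider a generative model with an analytic variational family and $d$ trainable parameters.
\begin{itemize}
\item[(A)] If the averaged criterion holds at $\omega$, then $\FF-\ES=\beta\T\nabla_\omega\FF$ at $\omega$ for every data set.
\item[(B)] Let $N\geq2d+1$. Lebesgue-almost every data set in $X^N$ has the following property. At every stationary point that is proper or has a nonsingular Hessian, $\FF=\ES$ holds if and only if the averaged criterion holds.
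\item[(C)] For every $d\geq1$, statement (B) becomes false if $2d+1$ is replaced by $2d$. It also becomes false if the restriction on the stationary points is dropped.
\end{itemize}
\end{theorem}

\noindent The proof is in Appendix~\ref{app:generic}. The exceptional null set in (B) does not depend on $\omega$, so the conclusion applies to parameters fitted to the data.

For undercomplete linear sparse coding with exact posteriors, the averaged criterion can be solved completely. Here $\FF$ is the average log-likelihood.

\begin{proposition}[Priors for Linear Sparse Coding]\label{prop:sc}
Let $\rho$ be a fixed positive continuous density on $\R$ that has finite entropy and is $C^1$ outside a finite set. With Lebesgue reference measures and $D>H\geq1$, consider
\[
p_1(z)=\prod_{h=1}^H\rho(z_h),\qquad p_2(x\mid z)=\NN(x;Wz+b,\tau I).
\]
The parameters are $W\in\R^{D\times H}$ of rank $H$, $b\in\R^D$ and $\tau>0$. Use exact posteriors as variational distributions.
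\begin{itemize}
\item[(A)] Suppose that, for some $u_0\in\R$ and $\gamma,c_+,c_->0$,
\begin{equation}\label{eq:gg}
\rho(u)\propto\exp\big(-c_\pm|u-u_0|^\gamma\big),
\end{equation}
where $c_+$ is used for $u\geq u_0$ and $c_-$ for $u<u_0$. Then $\FF=\ES$ at all stationary points, for every data set.
\item[(B)] For any other $\rho$, let $N\geq2D(H+1)+3$. Then, for almost every data set, $\FF\neq\ES$ at \emph{every} stationary point.
\end{itemize}
\end{proposition}

\noindent The proof is in Appendix~\ref{app:sc}. The Gaussian and Laplace cases of (A), and the idea of moving the scale of the prior into $W$, come from \cite{LH,Damm,Vel,War}. Part (B) applies, for example, to logistic and Cauchy priors and to Student-t priors with fixed degrees of freedom. Learning the degrees of freedom is therefore essential in Example~\ref{ex:t}.

\section{Discussion}

The equality of the ELBO to an entropy sum depends on whether a model can adjust its own temperature. Depth, parameter sharing and exponential family structure matter only through this property. Theorem~\ref{th:main} shows that the property cannot be weakened if the equality is to hold for all variational distributions. Theorem~\ref{th:generic} shows that, for a prescribed family and enough typical data, an exact equality at a non-degenerate stationary point always comes from an identity that holds for all $x$.

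The converses have limits. For discrete observables, Theorem~\ref{th:main} establishes necessity only at regular parameters. Theorem~\ref{th:generic} requires continuous data and more than twice as many data points as parameters, so it makes no claim about heavily overparameterized networks. Finally, we solved the averaged criterion only for undercomplete linear decoders. A classification for overcomplete or nonlinear decoders would be a natural next step.

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{th:generic}}\label{app:generic}

Write $\xx=(x^{(1)},\dots,x^{(N)})$, and define
\[
\xi(x,\omega)=\big(\nabla_\omega f(x,\omega),\,\delta(x,\omega)\big)\in\R^{d+1},\qquad
\Xi(\xx,\omega)=\frac1N\sum_n\xi(\xn,\omega).
\]
The equation $\Xi=0$ says that $\omega$ is stationary and that $\FF=\ES$. We prepare the proof with two lemmas. The first is a variant of the dimension count in \cite{Son}.

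\begin{lemma}\label{lem:count}
Let $N\geq2d+1$. For almost every $\xx$, the following holds for all $\omega\in\Omega$ and $\lambda\in\R^{d+1}$: if every $\xn$ is a critical point of $u=\lambda\T\xi(\cdot,\omega)$, then $u$ is constant.
\end{lemma}

\begin{proof}
We may take $\lambda$ in the unit sphere $S^d$. Suppose $u$ is not constant and all $\xn$ are critical. Since $u$ is analytic and $X$ is connected, some derivative of $u$ of positive order is nonzero at $\xn$. The least such order is at least two. So there are multi-indices $\alpha_1,\dots,\alpha_N$ with
\[
\partial_x^{\alpha_n}u(\xn)=0,\qquad\nabla_x\partial_x^{\alpha_n}u(\xn)\neq0\qquad(n=1,\dots,N).
\]
Fix these multi-indices. The $N$ equations have independent differentials, because the $n$-th involves only the $n$-th data point and has a nonzero derivative in it. The conditions thus define a submanifold of $X^N\times\Omega\times S^d$ of dimension $ND+2d-N<ND$. Its projection to $X^N$ is a null set. There are only countably many choices of multi-indices.
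\end{proof}

\begin{lemma}\label{lem:sard}
For almost every $\xx$, the following holds at all $\omega$ with $\Xi(\xx,\omega)=0$: if $\lambda\T\partial_\omega\Xi=0$, then $\lambda\T\partial_\xx\Xi=0$.
\end{lemma}

\begin{proof}
For $I\subset\{1,\dots,d+1\}$, let $\mathcal M_I$ be the set where the components $\Xi_i$, $i\in I$, vanish and have independent differentials. It is a $C^\infty$ submanifold of $X^N\times\Omega$. By Sard's theorem, almost every $\xx$ is a regular value of all the projections $\mathcal M_I\to X^N$.

Take such an $\xx$, and let $\Xi(\xx,\omega)=0$. Let $I$ index a maximal independent set of rows of the full Jacobian of $\Xi$ at this point. Then $(\xx,\omega)\in\mathcal M_I$, and the tangent space of $\mathcal M_I$ there is the kernel of the full Jacobian. Since $\xx$ is a regular value, for every $\dot\xx$ there is an $\dot\omega$ with $\partial_\xx\Xi\,\dot\xx+\partial_\omega\Xi\,\dot\omega=0$. Multiplying by $\lambda\T$ proves the claim.
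\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:generic}]
Part (A) follows by averaging (\ref{eq:avg}) over the data. It also gives the ``if'' direction of (B).

\step{Part (B): necessity}
Take $\xx$ outside the null sets of both lemmas, and let $\Xi(\xx,\omega)=0$. We first show that
\begin{equation}\label{eq:key}
\lambda\T\partial_\omega\Xi=0\quad\Longrightarrow\quad\lambda\T\xi(\cdot,\omega)\equiv0 .
\end{equation}
By Lemma~\ref{lem:sard}, every $\xn$ is a critical point of $\lambda\T\xi(\cdot,\omega)$. By Lemma~\ref{lem:count}, this function is constant. Its mean over the data is $\lambda\T\Xi=0$, so the constant is zero.

The matrix $\partial_\omega\Xi$ consists of the Hessian $Q=\nabla_\omega^2\FF$ and one further row $w\T$, where $w=\nabla_\omega(\FF-\ES)$. We claim that $w$ lies in the range of $Q$. This is clear if $Q$ is nonsingular. Otherwise $\omega$ is proper, and we take any $v\in\ker Q$. Applying (\ref{eq:key}) to $\lambda=(v,0)$ gives $v\T\nabla_\omega f(\cdot,\omega)\equiv0$. Properness then gives $v\T w=0$. As $Q$ is symmetric, the claim follows.

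Write $w=Q\beta$. The vector $\lambda=(-\beta,1)$ satisfies $\lambda\T\partial_\omega\Xi=0$. For this $\lambda$, the conclusion of (\ref{eq:key}) is the averaged criterion.

\step{Part (C): realizing given functions}
Let $X=(-1,1)$. Take the prior $\NN(0,1)$, and let $x$ be uniform on $X$ and independent of $z$. Then $g=(1-z^2)/2$. Given bounded analytic functions $\varphi,\psi$ on $X\times\Omega$ and a small $\varepsilon>0$, define $q_\omega(\cdot\mid x)=\NN(m,\sigma^2)$ by
\[
\sigma^2=\tfrac12\exp\big(2\varepsilon(\varphi-\psi)\big),\qquad m=\sqrt{1-\sigma^2-2\varepsilon\psi}.
\]
This is an analytic family, with
\[
\delta=\tfrac12(1-m^2-\sigma^2)=\varepsilon\psi,\qquad
f=-\log2+\delta+\tfrac12\log\sigma^2=\varepsilon\varphi-\tfrac32\log2 .
\]
For the second claim of (C), take $\Omega=(-1,1)$, $\varphi=0$ and $\psi=x-\omega$. The averaged criterion fails everywhere. Yet the mean of any data set is a stationary point with $\FF=\ES$.

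\step{Part (C): $2d$ data points do not suffice}
Put $P_\omega(t)=\sum_{j=1}^d\omega_jt^{j-1}$. Let $\Omega$ be a ball around $0$ so small that $P_\omega(u^2)$ and its $u$-derivative have modulus less than $\frac12$ on $[-2,2]$. For $x\in X$, the equation $x=u-P_\omega(u^2)$ then has a unique solution $u=u(x,\omega)\in(-2,2)$. It is analytic and strictly increasing in $x$. Set
\[
\varphi=\sum_{j=1}^d\omega_j\frac{u^{2j-1}}{2j-1}-\frac{(u-x)^2}{2},\qquad\psi=u^{2d+1}.
\]
The partial derivative of the first expression w.r.t.\ $u$ is $P_\omega(u^2)-u+x=0$. Hence $\partial\varphi/\partial\omega_j=u^{2j-1}/(2j-1)$. The entries of $\xi$ are thus nonzero multiples of $u,u^3,\dots,u^{2d+1}$, which are linearly independent functions of $x$. So every $\omega$ is proper, and the averaged criterion fails everywhere.

For $\omega\in\Omega$ and $0<u_1<\dots<u_d<\frac12$, consider the $2d$ data points $x_j^\pm=\pm u_j-P_\omega(u_j^2)\in X$. They satisfy $u(x_j^\pm,\omega)=\pm u_j$. All odd powers cancel, so $\omega$ is stationary and $\FF=\ES$.

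It remains to see that these data sets have positive measure. The half-differences $(x_j^+-x_j^-)/2$ are the $u_j$. The half-sums are $-P_\omega(u_j^2)$, which depend on $\omega$ through an invertible Vandermonde matrix. The map $(u_1,\dots,u_d,\omega)\mapsto\xx$ is therefore a local diffeomorphism, and its image is open in $X^{2d}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:sc}}\label{app:sc}

Here $\omega=(W,b,\tau)$ and $d=DH+D+1$, so the bound in (B) is $N\geq2d+1$. Let $p(x)=\int p_1p_2\dd z$. A direct computation gives $g_2p_2=-\tau\,\partial_\tau p_2$. Therefore
\[
f=\log p(x),\qquad p(x)\,\delta=\int p_1g_1p_2\dd z-\tau\,\partial_\tau p(x).
\]
The functions $p_1$ and $p_1g_1$ are integrable. Since $W$ has rank $H$, the function $p_2$ extends holomorphically to a complex neighborhood of any $(x,\omega)$, with a bound that is uniform in $z$. Hence $f$ and $\delta$ are analytic, and Theorem~\ref{th:generic} applies.

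For $\kappa\in\{0,1\}$ and a direction $v=(\dot W,\dot b,\dot\tau)$, consider the equation
\begin{equation}\label{eq:kappa}
\kappa\int p_1g_1p_2\dd z=v\T\nabla_\omega p(x)\qquad\text{for all }x.
\end{equation}
The averaged criterion holds exactly if (\ref{eq:kappa}) has a solution for $\kappa=1$. The point $\omega$ is proper if $v=0$ is the only solution for $\kappa=0$.

\step{Reduction to the latent space}
Write $x=b+Wa+n$ with $n$ orthogonal to the range of $W$, and let $e=x-Wz-b=W(a-z)+n$. Then $p_2=\exp(-\|n\|^2/2\tau)\,G(a-z)$, where $G$ is a non-degenerate Gaussian function on $\R^H$. Moreover,
\[
v\T\nabla_\omega\log p_2=\frac{e\T(\dot Wz+\dot b)}{\tau}+\dot\tau\,\frac{\|e\|^2-D\tau}{2\tau^2}.
\]
Divide (\ref{eq:kappa}) by $\exp(-\|n\|^2/2\tau)$. The left side becomes independent of $n$. The right side becomes a polynomial in $n$, and $n$ ranges over a nonzero space because $D>H$.

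The quadratic term forces $\dot\tau=0$. The linear term says that the convolution of $p_1(z)\,n\T(\dot Wz+\dot b)$ with $G$ vanishes. Convolution with $G$ is injective on tempered distributions, since the Fourier transform of $G$ has no zeros. Hence $n\T(\dot Wz+\dot b)=0$ for all $n$ and $z$. This means $\dot W=WA$ and $\dot b=Wc$ for some matrix $A$ and vector $c$.

For such a direction, $v\T\nabla_\omega p_2=(Az+c)\T\nabla_zp_2$. Using injectivity once more, (\ref{eq:kappa}) is then equivalent to the distributional identity
\begin{equation}\label{eq:div}
\kappa\,p_1g_1=-\Div\big(p_1\,(Az+c)\big).
\end{equation}

\step{Part (A)}
Let $R(u)=c_\pm|u-u_0|^\gamma$. Then $((u-u_0)\rho)'=(1-\gamma R)\rho$, and integration gives $\E_\rho\{R\}=1/\gamma$. It follows that
\[
\rho\,(\log\rho+\HH[\rho])=\rho\,(1/\gamma-R)=((u-u_0)\rho)'/\gamma .
\]
So (\ref{eq:div}) holds with $\kappa=1$, $A=-I/\gamma$ and all entries of $c$ equal to $u_0/\gamma$. Theorem~\ref{th:generic}(A) gives the claim.

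\step{Part (B)}
Suppose that $\rho$ is not of the form (\ref{eq:gg}) and that (\ref{eq:div}) holds. Put $\ell=\log\rho$. Whenever all $z_h$ avoid the finite exceptional set of $\rho$, we have
\begin{equation}\label{eq:point}
\kappa\sum_h\big(\ell(z_h)+\HH[\rho]\big)+\operatorname{tr}A+\sum_h\ell'(z_h)\,(Az+c)_h=0 .
\end{equation}
For $h\neq j$, take the mixed difference of (\ref{eq:point}) over $z_h\in\{u,\tilde u\}$ and $z_j\in\{w,\tilde w\}$. This gives
\[
A_{hj}\big(\ell'(u)-\ell'(\tilde u)\big)(w-\tilde w)+A_{jh}\big(\ell'(w)-\ell'(\tilde w)\big)(u-\tilde u)=0 .
\]
If $A_{hj}\neq0$, then $\ell'$ is affine and $\rho$ is Gaussian, which we have excluded. So $A$ is diagonal and the variables in (\ref{eq:point}) separate. For each $h$ we obtain, with $\alpha=A_{hh}$ and a constant $C$,
\[
\kappa\,\ell(u)+(\alpha u+c_h)\,\ell'(u)=C .
\]
Since $\ell$ is continuous, this equation can be integrated across the exceptional points on any interval where $\alpha u+c_h\neq0$. If $\alpha\neq0$, we write $u_0=-c_h/\alpha$.

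Let $\kappa=0$. If $\alpha\neq0$, then $\ell-(C/\alpha)\log|u-u_0|$ is constant on each side of $u_0$. Continuity at $u_0$ forces $C=0$, so $\ell$ is constant. If $\alpha=0$ and $c_h\neq0$, then $\ell$ is affine. Both cases contradict the integrability of $\rho$. Hence $A=0$ and $c=0$, so $v=0$ and $\omega$ is proper.

Let $\kappa=1$. If $\alpha=0$, then $\ell-C$ is zero or a multiple of $\exp(-u/c_h)$. It is then bounded on a half-line, which again contradicts integrability. If $\alpha\neq0$, then $\ell-C=-c_\pm|u-u_0|^{\gamma}$ on the two sides of $u_0$, with $\gamma=-1/\alpha$ and real constants $c_\pm$. Integrability forces $\gamma>0$ and $c_\pm>0$. This is the excluded form (\ref{eq:gg}), so there is no solution for $\kappa=1$.

Thus every $\omega$ is proper and violates the averaged criterion. Theorem~\ref{th:generic}(B) completes the proof.\qed

\end{document}
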